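# UNIVERSAL CONSISTENCY OF CONDITIONAL U-STATISTICS AND THE SHAPE OF THE SMOOTHING KERNEL: LOWER BOUNDS AND EXACT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harel and Puri studied the universal consistency of conditional U-statistics with general weights, under a moment condition which for i.i.d. data forces the U-kernel to be bounded. We show that in degree $k\ge2$ no weaker moment condition can replace it, even for i.i.d. data and an elliptical window or a Gaussian smoothing kernel. For i.i.d. data in $\mathbb R^d$ and bandwidths with $a_n\to0$ and $na_n^d\to\infty$, we then determine which integrable elliptical kernels with a nonincreasing profile need only an $r$-th moment for consistency in $\mathcal L_r$. For log-concave profiles this happens exactly when the bandwidth matrix is block diagonal. For elliptical windows and covariates of bounded support, we find the exact relation between the bandwidth and the number of moments required.

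*Key words and phrases:* Conditional U-statistics, universal consistency, bandwidth matrix, window weights, moment conditions, lower bounds.

## 1. Introduction

This paper concerns the moments needed for the conditional U-statistics of Stute (1991) to be consistent for all distributions.

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d. random vectors, where $X_i\in\mathbb R^d$ has distribution $F$. Fix $k\ge2$. For a function $h$ of $k$ variates, write $h\in\mathcal L_r$ if $E|h(Y_1,\dots,Y_k)|^r<\infty$, and put
$$m(\boldsymbol x)=E[h(Y_1,\dots,Y_k)\mid X_1=x_1,\dots,X_k=x_k].$$
Given a smoothing kernel $K\ge0$ on $\mathbb R^{dk}$ and bandwidths $a_n>0$, we estimate $m$ by
$$m_n(\boldsymbol x)=\sum_\beta W_\beta(\boldsymbol x)h(\boldsymbol Y_\beta),\qquad W_\beta(\boldsymbol x)=\frac{K((\boldsymbol x-\boldsymbol X_\beta)/a_n)}{\sum_{\beta'}K((\boldsymbol x-\boldsymbol X_{\beta'})/a_n)}.\tag{1.1}$$
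Here $\beta$ runs through the $k$-tuples of distinct elements of $\{1,\dots,n\}$, $\boldsymbol X_\beta=(X_{\beta_1},\dots,X_{\beta_k})$, and $0/0=0$. Let $\boldsymbol X=(X_1^0,\dots,X_k^0)$ have distribution $F^k$ and be independent of the sample. For $1\le r<\infty$ and given bandwidths, we call $K$ **universally consistent in $\mathcal L_r$** if
$$E|m_n(\boldsymbol X)-m(\boldsymbol X)|^r\longrightarrow0\tag{1.2}$$
for every distribution of $Z_1$ and every $h\in\mathcal L_r$.

In the regression case $k=1$, this notion is due to Stone (1977). Devroye and Wagner (1980) established it, when $a_n\to0$ and $na_n^d\to\infty$, for every bounded kernel of compact support which is bounded away from zero near the origin; see also Spiegelman and Sacks (1980). Thus the shape of the window is irrelevant in regression. Kernels of unbounded support were treated, for various modes of convergence, by Greblicki *et al.* (1984), Devroye and Krzyżak (1989) and Walk (2005).

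For $k\ge2$, Stute (1994*a*) proved universal consistency for the window of the maximum norm and for nearest neighbor weights; see also Stute (1994*b*). Harel and Puri (2004, Theorem 2.1) considered absolutely regular sequences and general weights proportional to $V_n(\boldsymbol x,\boldsymbol X_\beta)$, which need not be products over the $k$ coordinates. They replaced $h\in\mathcal L_r$ by the condition $h\in\mathcal L_r^*$, that is,
$$E\Big\{\sup_\beta|h(\boldsymbol Y_\beta)|^r\Big\}<\infty,\tag{1.3}$$
where the supremum is over all $k$-tuples of distinct positive integers. For i.i.d. data, disjoint tuples give independent copies of $h(Y_1,\dots,Y_k)$, so (1.3) says that this variable is essentially bounded. In view of the earlier results, one might expect that (1.3) can be relaxed to $h\in\mathcal L_r$, at least for independent data and the usual kernels.

We show that it cannot be relaxed to any moment condition which admits unbounded $h$. An example, with $d=1$ and $k=2$, is the window $u_1^2-u_1u_2+u_2^2\le1$. The obstruction is that the tuples $\boldsymbol X_\beta$ lie on a grid. Suppose that the only observation near $x_2$ is close to the edge of the window. The corresponding section of the ellipse then misses $x_1$. All observations at $x_1$ are ignored, however numerous they are, and one rare observation nearby may receive the whole weight. To our knowledge, neither this effect nor the classifications below have been described before.

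Our lower bounds use independent data, so they apply under any upper bound on the mixing coefficients. The matching positive results are proved for independent data only.

Section 2 contains the assumptions and the results, and Section 3 applies them to the usual kernels. The proofs are in Section 4. The positive results rest on an induction over the sections of $K$, and the negative ones on distributions which force the estimator to use a single bad section.

## 2. Assumptions and main results

Throughout, the data are i.i.d., $k\ge2$, and the following conditions hold.

(i) $a_n\to0$ and $na_n^d\to\infty$.

(ii) $K\ge0$ is a Borel function, $K\ge b$ on $[-\delta,\delta]^{dk}$ for some $b,\delta>0$, and
$$|K|_*:=\sum_{z\in\mathbb Z^{dk}}\ \sup_{u\in z+[0,1]^{dk}}K(u)<\infty.$$

Condition (ii) describes the regular kernels of Devroye and Krzyżak (1989). It implies that $K$ is bounded and vanishes at infinity.

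We first record what holds for all such kernels. Partition $\mathbb R^d$ by a grid of cubes of side $\delta a_n$. Let $N_j$ be the number of $X_1,\dots,X_n$ in the cube containing $X_j^0$, and let $G_n=\{\min_jN_j\ge k\}$.

PROPOSITION 2.1. *Under* (i) *and* (ii), (1.2) *holds for every bounded $h$. Moreover $P(G_n)\to1$, and $1_{G_n}m_n(\boldsymbol X)\to m(\boldsymbol X)$ in $\mathcal L_r$ for every $h\in\mathcal L_r$.*

Write $u=(u_1,\dots,u_k)$ with blocks $u_j\in\mathbb R^d$, and let $u^{(j)}$ be $u$ with its $j$-th block replaced by $0$. We call $K$ **tilted** if for every $\Lambda>1$ there are $j$, $u$ and $\eta>0$ such that $K\ge\eta$ in a neighborhood of $u$ and $K\le\eta/\Lambda$ in a neighborhood of $u^{(j)}$. In degree one, no kernel satisfying (ii) is tilted.

THEOREM 2.1. *Assume* (i) *and* (ii), *and let $K$ be tilted. Let $\Phi:[0,\infty)\to[0,\infty)$ be any nondecreasing function, and let $h(y_1,\dots,y_k)=y_1+\dots+y_k$. There is an i.i.d. sequence such that $X_1$ has a bounded continuous density, $Y_1\ge0$ is an integrable function of $X_1$, $E\Phi(h(Y_1,\dots,Y_k))<\infty$, and*
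$$\limsup_{n\to\infty}E|m_n(\boldsymbol X)-m(\boldsymbol X)|=\infty.$$

*Remark* 2.1. These weights have the ratio form required by Harel and Puri (2004), with $V_n(\boldsymbol x,\boldsymbol z)=a_n^{-dk}K((\boldsymbol x-\boldsymbol z)/a_n)$. As the density is bounded and continuous, their limit condition on $V_n$ holds at the continuity points of the test function, as it does for their own window and kernel weights. Their dependence assumptions hold trivially. Hence (1.3) cannot be replaced in their Theorem 2.1 by any condition $E\Phi(|h|)<\infty$.

Next we ask which norms can take the place of the maximum norm in the window weights.

THEOREM 2.2. *Assume* (i), *and let $K(u)=1_{[\|u\|\le1]}$ for an arbitrary norm on $\mathbb R^{dk}$.*

(a) *$K$ is universally consistent in $\mathcal L_1$ if and only if, for some $\varepsilon\in(0,1]$,*
$$\|(u_1,\dots,-\varepsilon u_j,\dots,u_k)\|\le\|u\|\quad\text{for all }u\text{ and }j.\tag{2.1}$$
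*It is then universally consistent in every $\mathcal L_r$.*

(b) *$K$ is tilted unless*
$$\|u^{(j)}\|\le\|u\|\quad\text{for all }u\text{ and }j.\tag{2.2}$$
*If $d=1$ and $r>1$, then $K$ is universally consistent in $\mathcal L_r$ if and only if* (2.2) *holds.*

For $d\ge2$ and $r>1$, we leave open the norms which satisfy (2.2) but not (2.1). No such gap remains for the elliptical kernels
$$K(u)=\varphi\big((u^{T}H^{-1}u)^{1/2}\big).\tag{2.3}$$
Here the bandwidth matrix $H=(H_{ij})_{i,j\le k}$ is symmetric and positive definite, with $d\times d$ blocks $H_{ij}$. The profile $\varphi:[0,\infty)\to[0,\infty)$ is nonincreasing, with $\varphi(0+)>0$ and $\int t^{dk-1}\varphi(t)\,dt<\infty$. Then (ii) holds.

We call $\varphi$ *doubling* if $\varphi(t)\le C\varphi(2t)$ for some $C$ and all $t$. The *sections* of $\varphi$ are the functions $\varphi_p(t)=\varphi((p^2+t^2)^{1/2})$, $p\ge0$. A *staircase* of length $N$ for a nonincreasing function $\psi$ is a sequence $0<t_1<\dots<t_N$ with $\psi(t_N)>0$ and
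$$\psi(t_i-t_{i-1})\le2\psi(t_i)\le\psi(t_{i-1}),\qquad2\le i\le N.\tag{2.4}$$
Let $\nu(\psi)$ be the supremum of the lengths of the staircases, or $0$ if there are none.

THEOREM 2.3. *Assume* (i), *and let $K$ be given by* (2.3).

(a) *For $r>1$, $K$ is universally consistent in $\mathcal L_r$ if and only if $H$ is block diagonal or $\varphi$ is doubling. In all other cases $K$ is tilted.*

(b) *$K$ is universally consistent in $\mathcal L_1$ if and only if $H$ is block diagonal and $\sup_{p\ge0}\nu(\varphi_p)<\infty$.*

The covariates in Theorem 2.1 have unbounded support. When the support is bounded, additional moments can help. Join $i,j\in\{1,\dots,k\}$ by an edge if $H_{ij}\ne0$, and let $c$ be the number of connected components of this graph.

THEOREM 2.4. *Assume* (i), *let $K(u)=1_{[u^TH^{-1}u\le1]}$, and let $1\le r\le s<\infty$. Then* (1.2) *holds for all i.i.d. sequences with $F$ of bounded support and all $h\in\mathcal L_s$ if and only if*
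$$\sup_n\frac{n^{(k-c)r}}{(na_n^d)^{s-r}}<\infty.\tag{2.5}$$
*The condition remains necessary if $F$ is required to have a density.*

*Remark* 2.2. For $a_n^d=n^{-\alpha}$ with $0<\alpha<1$, condition (2.5) reads
$$s\ge r\Big(1+\frac{k-c}{1-\alpha}\Big).$$
For instance, take $d=1$, $k=r=2$ and $a_n=n^{-1/5}$. A circular window needs two moments, while any oblique ellipse, however close to a circle, needs exactly $9/2$.

## 3. Application to the usual smoothing kernels

The uniform, Epanechnikov, Gaussian and exponential profiles are all log-concave.

COROLLARY 3.1. *Assume* (i), *and let $K$ be given by* (2.3) *with $\varphi$ log-concave. If $H$ is block diagonal, then $K$ is universally consistent in every $\mathcal L_r$, $r\ge1$. Otherwise the conclusion of Theorem* 2.1 *holds.*

PROOF. The profile decays at least exponentially, so it is not doubling. Each function $V=-\log\varphi_p$ is convex and nondecreasing. A staircase of length four would give
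$$\log2\ge V(t_4)-V(t_4-t_3)\ge V(t_3)-V(0)\ge2\log2.$$
Thus $\nu(\varphi_p)\le3$, and Theorem 2.3 applies. □

A common choice takes $H$ proportional to the covariance matrix of the conditioning vector; see Wand and Jones (1995). Suppose that $H$ is fixed in this way from the autoregression observed with noise in (3.6)–(3.7) of Harel and Puri (2004), with nonzero coefficients and finite variances. Then $H$ has no zero entry, so $c=1$, and none of the kernels just listed is universally consistent. Discrimination from i.i.d. data is unaffected, since it involves only bounded $h$. For unbounded $h$, the factor $1_{G_n}$ of Proposition 2.1 restores consistency.

The next three examples separate $r=1$ from $r>1$.

*Example* 3.1. The Student profile $(1+t^2)^{-\gamma}$, $2\gamma>dk$, is doubling, and any sufficiently fast increasing sequence is a staircase for it. For every $H$, the kernel is universally consistent in $\mathcal L_r$ exactly when $r>1$.

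*Example* 3.2. For $d=1$ and $k=2$, the norm $\max(|u_1|,|u_2|,|u_1-u_2|)$ satisfies (2.2), while (2.1) fails at $u=(1,1)$. Its hexagonal window is universally consistent in $\mathcal L_r$ exactly when $r>1$.

*Example* 3.3. The same can happen for a spherical kernel of compact support, which in degree one would be covered by Devroye and Wagner (1980). Put $p_N=1-2^{-N}$ and $t_{N,i}=3^i\tau_N$ for $1\le i\le N$, with $\tau_N>0$ so small that $p_N^2+t_{N,N}^2<p_{N+1}^2$. Let $\varphi(t)=2^{-J(t)}$, where $J(t)$ counts the pairs $(N,i)$ with $p_N^2+t_{N,i}^2<t^2$. Then $\varphi=1$ on $[0,1/2]$, $\varphi=0$ on $[1,\infty)$, and $(t_{N,i})_{i\le N}$ is a staircase for $\varphi_{p_N}$.

## 4. Proofs of the theorems and Proposition 2.1

We write $a=a_n$, and $|\cdot|$ for the Euclidean norm. For a Borel function $f\ge0$ of $k$ observations, put
$$T_nf=\sum_\beta W_\beta(\boldsymbol X)f(\boldsymbol Z_\beta),\qquad Ef=Ef(Z_1,\dots,Z_k).$$
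Jensen's inequality gives $(T_nf)^r\le T_n(f^r)$. Constants $C$ do not depend on $n$ or $f$.

We begin with the upper bounds. The first lemma adapts the covering argument of Devroye and Krzyżak (1989), and it is also valid for $k=1$.

LEMMA 4.1. *For every Borel function $L\ge0$ on $\mathbb R^{dk}$ and every bounded Borel set $B\subset\mathbb R^d$,*
$$E\Big[\sum_\beta L\Big(\frac{\boldsymbol X-\boldsymbol X_\beta}a\Big)f(\boldsymbol Z_\beta)\prod_{j=1}^k(1+N_j)^{-1}\Big]\le C|L|_*Ef,\tag{4.1}$$
$$E\big[(1+N_j)^{-1}1_{[X_j^0\in B]}\big]\le C_B/(na^d).\tag{4.2}$$

PROOF. A binomial $(n',p)$ variable $N$ satisfies $E(1+N)^{-1}\le1/((n'+1)p)$. Summing over the $O(a^{-d})$ cubes which meet $B$ gives (4.2).

For (4.1), fix $\beta$ and choose $k$ disjoint groups of $\lfloor n/k\rfloor-1$ indices outside $\beta$. Bound $N_j$ from below by the count in the $j$-th group. These counts are independent given $\boldsymbol X$ and $\boldsymbol Z_\beta$. Hence the term $\beta$ has expectation at most
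$$\lfloor n/k\rfloor^{-k}E\Big[f(\boldsymbol Z_\beta)\sum_{Q}\sup_{\boldsymbol x\in Q}L((\boldsymbol x-\boldsymbol X_\beta)/a)\Big]\le Cn^{-k}|L|_*Ef,$$
where $Q$ runs through the products of $k$ grid cubes. There are at most $n^k$ terms. □

*Proof of Proposition* 2.1. By (4.2), $N_j\to\infty$ in probability, so $P(G_n)\to1$. On $G_n$ the denominator in (1.1) is at least
$$b\prod_j(N_j-k+1)\ge b(k+1)^{-k}\prod_j(1+N_j).$$
Let $\Delta_R$ be the total weight of the tuples with $|\boldsymbol X-\boldsymbol X_\beta|>Ra$. Then (4.1) yields
$$E[1_{G_n}T_nf]\le CEf,\qquad E[1_{G_n}\Delta_R]\le C\,|K1_{[|u|>R]}|_*.\tag{4.3}$$
The last bound tends to $0$ as $R\to\infty$.

Let $h$ be bounded. Let $g$ be continuous with compact support and modulus of continuity $\omega_g$. On $G_n$,
$$\Big|\sum_\beta W_\beta m(\boldsymbol X_\beta)-m(\boldsymbol X)\Big|\le T_n|m-g|+|m-g|(\boldsymbol X)+\omega_g(Ra)+2\Delta_R\sup|g|.$$
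Such $g$ are dense in $\mathcal L_1(F^k)$, so by (4.3) the left side tends to $0$ in probability.

Given all the covariates, the variables $h(\boldsymbol Y_\beta)-m(\boldsymbol X_\beta)$ are centered and bounded, and those with disjoint index sets are independent. Their weighted sum therefore has conditional variance at most $C\max_i\sum_{\beta\ni i}W_\beta$. On $G_n$ this maximum is at most
$$\Delta_R+C\sum_j\frac1{1+N_j}\prod_{l\ne j}\frac{N_l^R}{1+N_l},$$
where $N_l^R$ counts the observations within distance $Ra$ of $X_l^0$. For fixed $R$, each ratio $N_l^R/(1+N_l)$ has bounded expectation, by (4.1) in degree one. So the conditional variance tends to $0$ in probability.

Thus $m_n(\boldsymbol X)\to m(\boldsymbol X)$ in probability, and (1.2) follows by boundedness. The last assertion follows by truncating $h$ and applying (4.3) to $f=|h|^r1_{[|h|>M]}$. □

The same truncation shows that, for a given distribution and $s\ge r$, (1.2) holds for all $h\in\mathcal L_s$ as soon as
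$$E(T_nf)^r\le C(Ef^s)^{r/s}\quad\text{for all }f\text{ and }n.\tag{4.4}$$

To verify (4.4) we use random coloring, a standard decoupling device; see de la Peña and Giné (1999). Assign the indices $1,\dots,n$ independently and uniformly to classes $I_1,\dots,I_k$. Define $T_n'f$ like $T_nf$, but with both sums in (1.1) restricted to $I_1\times\dots\times I_k$. Each tuple belongs to this product with probability $k^{-k}$, and the restriction can only decrease the denominator. Hence
$$T_nf\le k^kE_{\rm col}T_n'f,\tag{4.5}$$
where $E_{\rm col}$ averages over the colorings. It thus suffices to treat $k$ independent samples of arbitrary sizes at most $n$.

Let $A_1,\dots,A_k$ be finite families of points of $\mathbb R^d$, with repetitions allowed. For $x\in\prod_jA_j$, let $A_j^x$ be $A_j$ with the member $x_j$ replaced by $0$. Define
$$\sigma_n(K)=\sup\sum_{x\in\prod A_j}\frac{K(x)}{D(x)},\qquad D(x)=\sum_{z\in\prod A_j^x}K(x-z),\tag{4.6}$$
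where the supremum is over families with at most $n$ members each. Put $\sigma(K)=\sup_n\sigma_n(K)$. In inductions on the number of blocks, we take these quantities to be $1$ when no block is left.

LEMMA 4.2. $ET_nf\le k^k\sigma_n(K)Ef$.

PROOF. We use the exchange argument of Stone (1977). Fix the coloring, and extend the $X_j^0$ to independent copies $Z_j^0$ of $Z_1$. In the term $\beta$ of $T_n'f$, interchange $Z_j^0$ and $Z_{\beta_j}$ for every $j$. This preserves its expectation. The new terms add up to $f(Z_1^0,\dots,Z_k^0)$ times the sum in (4.6), with $A_j=((X_i-X_j^0)/a)_{i\in I_j}$. Now apply (4.5). □

LEMMA 4.3. *If $K$ is the window of a norm satisfying* (2.1), *then $\sigma(K)<\infty$. If $K$ is the window of Theorem* 2.4, *then $\sigma_n(K)\le Cn^{k-c}$.*

PROOF. Let $K=1_S$, and let $S_j$ be the projection of $S$ on the $j$-th block. Suppose that each $S_j$ is partitioned into at most $L$ cells, in such a way that $x-z\in S$ whenever $x_j$ and $z_j$ share a cell for every $j$.

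Consider a product of cells containing $n_1,\dots,n_k\ge2$ members of $A_1,\dots,A_k$. There $D(x)\ge\prod_j(n_j-1)$. So all such products together contribute at most $(2L)^k$ to (4.6). In every other nonzero term, some $x_j$ is the only member of $A_j$ in its cell, which leaves at most $kL$ choices for $(j,x_j)$.

If we fix the blocks $x_\Gamma=(x_j)_{j\in\Gamma}$, we may keep in $D(x)$ only the terms in which $z_j$ is the added member $0$ for all $j\in\Gamma$. The sum over the remaining blocks is then at most $\sigma_n(1_{S'})$, where $S'$ is the section of $S$ at $x_\Gamma$.

For the first assertion, consider all nonempty compact convex sets $S$ which are stable under each map $u_j\mapsto-\varepsilon u_j$. Nonempty sections of such sets are of the same kind. By convexity, $S$ is stable under $u\mapsto u^{(j)}$. So the symmetric convex sets $B_j=k^{-1}(S_j\cap-S_j)$ satisfy
$$B_1\times\dots\times B_k\subset S,\qquad S_j\subset(k/\varepsilon)B_j.$$
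By comparing volumes in the linear span of $B_j$, we can cover $S_j$ by at most $L=(1+4k/\varepsilon)^d$ translates of $B_j/2$. This provides the cells. Hence
$$\sigma(1_S)\le(2L)^k+kL\sup_{S'}\sigma(1_{S'}),$$
where $S'$ runs through the sections with one block fixed. Induction on the number of blocks gives a bound depending only on $d$, $k$ and $\varepsilon$.

For the second assertion, consider $S=\{u^TH^{-1}u\le\rho^2\}$ for all $\rho\ge0$. Cubes whose side is a small multiple of $\rho$ provide the cells, with $L$ independent of $\rho$. For $\rho=0$ the only cell is $\{0\}$.

If $x_j$ is alone in its cell, fix all the blocks in the component $\Gamma$ of $j$. This gives at most $n^{|\Gamma|-1}$ further choices. The quadratic form is a sum of forms over the components, so the section is an ellipsoid of the same kind for the other $c-1$ components. Induction on $c$ completes the proof, since $\sum_\Gamma(|\Gamma|-1)=k-c$. □

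The next lemma uses maximal functions, as Devroye (1981) did for regression.

LEMMA 4.4. *Let $r>1$. Then* (4.4) *holds with $s=r$ in each of the following cases.*

(a) *$K(u)$ is a function of $(|u_1|_1,\dots,|u_k|_k)$ which is nonincreasing in each argument, where the $|\cdot|_j$ are Euclidean norms on $\mathbb R^d$.*

(b) *$d=1$, and $K(u_1,\dots,tu_j,\dots,u_k)\ge K(u)$ for all $u$, all $j$ and $0\le t\le1$.*

PROOF. Fix a coloring with nonempty classes. The admissible sets at a point are the $|\cdot|_j$-balls centered there in case (a), and the intervals containing it in case (b). For a function $g\ge0$ of one observation, let $M_jg$ be the largest average of $g(Z_i)$ over a nonempty set $\{i\in I_j:X_i\in B\}$, with $B$ admissible at $X_j^0$. We claim that
$$P(M_jg>\lambda)\le CEg(Z_1)/\lambda.\tag{4.7}$$

Pool $Z_j^0$ with the $j$-th sample, and let each point of the pool play the role of $Z_j^0$ in turn. For each point whose maximal average exceeds $\lambda$, choose an admissible set which shows this. If that set contains $n'\ge2$ points of the pool, the sum of $g$ over them exceeds $\lambda(n'-1)\ge\lambda n'/2$.

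Some subfamily of the chosen sets covers all the points in question, with overlap bounded by a constant depending only on $d$. This is Besicovitch's covering theorem for balls (Mattila (1995), Theorem 2.7), and it is elementary for intervals. So the number of these points is at most $C/\lambda$ times the sum of $g$ over the pool. Taking expectations and using exchangeability gives (4.7).

Since also $M_jg\le\sup g$, Marcinkiewicz interpolation gives $E(M_jg)^r\le CEg^r(Z_1)$.

As a function of $X_{\beta_1}$, the kernel is a mixture of indicators of admissible sets. Therefore
$$\sum_{\beta_1\in I_1}K\Big(\frac{\boldsymbol X-\boldsymbol X_\beta}a\Big)f(\boldsymbol Z_\beta)\le\Big[\sum_{\beta_1\in I_1}K\Big(\frac{\boldsymbol X-\boldsymbol X_\beta}a\Big)\Big]M_1f(\cdot,Z_{\beta_2},\dots,Z_{\beta_k}).$$
The bracket has the same monotonicity in the remaining blocks. Repeating the step gives $T_n'f\le M_k\cdots M_1f$, where $M_j$ acts on the $j$-th argument. The $k$ pools are independent, so the moment bound can be applied conditionally $k$ times. We conclude by (4.5) and Jensen's inequality. □

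LEMMA 4.5. *Let $K(u)=\psi(|u|)$, where $\psi:[0,\infty)\to[0,\infty)$ is nonincreasing and tends to $0$. If $\nu(\psi_p)\le N$ for all $p\ge0$, then $\sigma(K)$ is bounded by a constant depending only on $d$, $k$ and $N$.*

PROOF. We use induction on the number of blocks. Sections of $\psi$ satisfy the same hypothesis. Let $\sigma'$ be the bound with one block fewer.

At the cost of a constant factor, we may sum in (4.6) only over $x$ with $|x_1|=\max_j|x_j|$, so that $|x|/k\le|x_1|\le|x|$. Cover $\mathbb R^d$ by finitely many cones in each of which $\langle z,z'\rangle\ge\frac78|z||z'|$. At the cost of another constant factor, we may assume that $A_1$ lies in one cone, because discarding members only decreases $D$.

Write $x=(x_1,x')$, $\rho=|x|$ and $\rho_z=|(x_1-z,x')|$. Let $\rho>0$, and let $z$ be in the cone with $|z|\le\frac54|x_1|$. Then $\rho_z^2\le\rho^2-|x_1||z|/2$, and therefore
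$$\rho_z\le\rho-|z|/(4k).\tag{4.8}$$

We first prove the following assertion, in which $\alpha>0$.

$(*)$ *Consider a set of nonzero terms of* (4.6) *in which $x_1$ ranges over a group of $n'$ members. Suppose that for each such $x_1$ there are $n'$ members $z$ of $A_1^x$ with $\psi(\rho_z)\ge\alpha\psi(\rho)$ in all the terms considered. Then these terms add up to at most $\sigma'/\alpha$.*

Fix $x_1$, and let $w_z(x')$ be the term $x'$ of the sum (4.6) for the kernel $K(x_1-z,\cdot)$. Then $\sum_{x'}w_z(x')\le\sigma'$. Summing over the $n'$ given members $z$, we get
$$D(x)\ge\sum_z\frac{\psi(\rho_z)}{w_z(x')}\ge\frac{\alpha K(x)\,n'^2}{\sum_zw_z(x')}.$$
So the terms with this $x_1$ add up to at most $\sigma'/(\alpha n')$, which proves $(*)$.

Put $\lambda=5/4$, and call the sets $\{\lambda^i\le|z|<\lambda^{i+1}\}$, $i\in\mathbb Z$, shells. The terms with $x_1$ in a given shell contribute at most $\sigma'$. Indeed, by (4.8), $(*)$ applies with $\alpha=1$ to the other members of the shell and the added $0$. The terms with $x_1=0$ likewise contribute at most $\sigma'$.

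Next we show that the terms with $\rho\in I$ contribute at most $C\sigma'$, with $C=C(d,k)$, for three kinds of intervals $I$. In each case $R>0$.

(A) $I\subset[R,2R]$. Here $x_1$ lies in a bounded number of shells.

(B) $I\subset(0,R)$, and $\psi(t)\ge\psi(\rho)/2$ for all $t<R$ and $\rho\in I$. Take as a group the members of norm less than $R/(2k)$. If $x_1$ is in this group, and $z$ is in it or equals $0$, then $\rho_z\le\rho+|z|<R$. So $(*)$ applies with $\alpha=1/2$. The remaining $x_1$ lie in a bounded number of shells.

(C) $I=(R,R')$ with $R'\le\infty$, and $\psi(\rho-R)\ge2\psi(\rho)$ on $I$. Only members of norm greater than $R/k$ occur as $x_1$. Number the shells which they occupy in increasing order. For $x_1$ in the $i$-th of these shells, $i\ge2$, use the other members of that shell and one member of the preceding occupied shell. They all have norm at least $\lambda^{i-3}R/k$. By (4.8),
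$$\rho_z\le\rho-\gamma_iR,\qquad\gamma_i=\lfloor\lambda^{i-3}/(4k^2)\rfloor,$$
and $\gamma_iR\le|z|/(4k)<\rho$. Iterating the hypothesis on $I$, we see that $(*)$ applies with $\alpha=2^{\gamma_i}$. Finally, $\sum_i2^{-\gamma_i}<\infty$.

It remains to cover $\{\rho>0:\psi(\rho)>0\}$, if it is nonempty, by $4N+1$ such intervals. Choose $t_1>0$ with $\psi(t_1)\ge\psi(0+)/2$. Then $(0,t_1)$ is of kind (B). Given $t_i$ with $\psi(t_i)>0$, put
$$R=\sup\{t:\psi(t)>\psi(t_i)/2\},\qquad U=\{t>R:\psi(t)>0,\ \psi(t-t_i)\le2\psi(t)\},$$
and $R'=\inf U$. Then $t_i\le R<\infty$. The intervals $[t_i,R)$, $\{R\}$ and $(R,R')$ are of kinds (B), (A) and (C), respectively.

If $U$ is empty, then $R'=\infty$ and we stop. Otherwise choose $t_{i+1}\in U\cap[R',2R']$, so that $[R',t_{i+1}]$ is of kind (A). The $t_i$ form a staircase, so we stop after at most $N$ steps. □

We turn to the lower bounds. They use the following elementary fact. Let $n\ge4k$, and let $B_0,B_1,\dots,B_k$ be disjoint sets with $F(B_0)\le k/n$ and $F(B_j)=1/n$ for $j\ge1$. Let $\mathcal E$ be the event that $B_0$ contains none of $X_1,\dots,X_n$ and each other $B_j$ contains exactly one. Then
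$$P(\mathcal E)=\frac{n!}{(n-k)!\,n^k}\Big(1-\frac kn-F(B_0)\Big)^{n-k}\ge\omega:=2^{-k}e^{-4k}.\tag{4.9}$$
Given $\mathcal E$, a set $B$ disjoint from all the $B_j$ contains on average at most $2nF(B)$ observations. On $\mathcal E$, we denote by $\beta^*$ the tuple with $X_{\beta_j^*}\in B_j$ for $1\le j\le k$.

We build $F$ in stages $l=1,2,\dots$. Stage $l$ has a sample size $n=n_l>n_{l-1}$ and finitely many *clusters*, of total mass at most $2^{-l-1}$. A cluster has a *type* $j\in\{1,\dots,k\}$ and consists of finitely many *sites*, which are points or small balls. One of its sites is *marked* and has mass $1/n$. The mass left over after all the stages forms one more cluster, with a continuous density of compact support.

In the next two proofs, stage $l$ also has a number $\eta>0$. Since $K$ vanishes at infinity, we can translate the clusters, one after another and off to infinity, so far apart that the following holds. If $x_j$ lies in a cluster of stage $l$ and $z_j$ lies in any other cluster, then $K((\boldsymbol x-\boldsymbol z)/a_n)\le\eta n^{-k}$. Consequently:

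$(**)$ *If $x_j$ lies in a cluster $C_j$ of stage $l$ for each $j$, then the tuples with $\boldsymbol X_\beta\notin\prod_jC_j$ contribute at most $\eta$ to the denominator in* (1.1).

We describe each cluster in its position before the translation.

*Proof of Theorem* 2.1. At stage $l$ put
$$\varepsilon=2^{-l-3}/k,\qquad M=l\varepsilon^{-k},\qquad\Lambda=2^l(1+M+\Phi(kM)).$$
Take $j$, $u$ and $\eta$ from the definition of a tilted kernel. To simplify the notation, let $j=1$. Note that $u_1\ne0$. Choose $\tau>0$ such that the two bounds on $K$ hold when every block of $u$, or of $u^{(1)}$, is moved by at most $2\tau$. We also require $2\tau<|u_j|$ whenever $u_j\neq0$.

A cluster of type $j$ consists of two balls of radius $\tau a$: the marked site centered at $0$ and a *test* site centered at $au_j$. They coincide if $u_j=0$. Test sites of type $1$ have mass $\Lambda/n$, and all other sites have mass $1/n$. Take $\lceil\varepsilon n/\Lambda\rceil$ clusters of type $1$ and $\lceil\varepsilon n\rceil$ clusters of each other type.

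For large $n$, the stage has mass at most $4k\varepsilon=2^{-l-1}$. Since $na^d\to\infty$, for large $n$ we can also spread the mass of each site with a continuous density which is at most $1$ and vanishes outside the site. Fix such an $n$. The resulting $F$ has a bounded continuous density.

Let $Y_1=M$ when $X_1$ lies in a marked site of type $1$ of stage $l$, and let $Y_1=0$ if this happens for no $l$. These sites of stage $l$ have total mass at most $1/\Lambda$. Thus $E[Y_1+\Phi(kY_1)]<\infty$. Since $\Phi(\sum_jy_j)\le\sum_j\Phi(ky_j)$, the moment assertions follow.

Let each $x_j$ lie in the test site of a cluster $C_j$ of type $j$ and stage $l$. Such $\boldsymbol x$ have $F^k$-measure at least $\varepsilon^k$. Apply (4.9) with $B_j$ the marked site of $C_j$, and $B_0$ the union of the unmarked sites of $C_2,\dots,C_k$.

On $\mathcal E$, the tuple $\beta^*$ has kernel value at least $\eta$. Any other tuple in $\prod_jC_j$ differs from $\beta^*$ only in its first entry, which lies in the test site of $C_1$. Its kernel value is therefore at most $\eta/\Lambda$. The number $J$ of these tuples satisfies $E[J\mid\mathcal E]\le2\Lambda$. By $(**)$ and Jensen's inequality,
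$$E[W_{\beta^*}(\boldsymbol x)\mid\mathcal E]\ge E[(2+J/\Lambda)^{-1}\mid\mathcal E]\ge1/4.$$
Since $h\ge0$ and $h(\boldsymbol Y_{\beta^*})\ge M$, we obtain
$$Em_{n_l}(\boldsymbol X)\ge\omega\varepsilon^kM/4=\omega l/4.$$
As $Em(\boldsymbol X)<\infty$, the theorem follows. □

Taking $\Phi(t)=t^r$ shows that a tilted kernel is universally consistent in no $\mathcal L_r$. For $r=1$ there is a second obstruction.

LEMMA 4.6. *Suppose that for every $N$, after a permutation of the blocks, there are $v=(v_2,\dots,v_k)$ and distinct nonzero $w_1,\dots,w_N\in\mathbb R^d$ such that*
$$K(w_i,v)>0,\qquad\sum_{i'\ne i}K(w_i-w_{i'},v)\le2iK(w_i,v),\qquad1\le i\le N.\tag{4.10}$$
*Then $K$ is not universally consistent in $\mathcal L_1$.*

PROOF. At stage $l$, take $N$ with $\log N\ge4^l$, put $\eta=\min_iK(w_i,v)$, and take $n$ large. Use one cluster of each type, with the marked site at $0$. The cluster of type $1$ consists of the points $0,aw_1,\dots,aw_N$. That of type $j\ge2$ consists of $0$ and $av_j$, which may coincide. Every site has mass $1/n$.

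Let $Y_i=X_i$. Let $h=2^{-l}n^k$ at the tuple of marked sites of stage $l$, for each $l$, and $h=0$ elsewhere. Then $Eh=1$.

For $\boldsymbol x=(aw_i,av)$, apply (4.9) to the marked sites, with $B_0$ the set of those $x_j$ which are unmarked. By (4.10) and $(**)$, the denominator in (1.1) has conditional mean at most $(2+4i)K(w_i,v)$ given $\mathcal E$. By Jensen's inequality, $E[W_{\beta^*}(\boldsymbol x)\mid\mathcal E]\ge1/(6i)$. Each such $\boldsymbol x$ has mass $n^{-k}$, so
$$Em_{n_l}(\boldsymbol X)\ge\omega2^{-l}\sum_{i\le N}\frac1{6i}\ge\frac{\omega2^l}6\longrightarrow\infty.\qquad\square$$

*Proof of Theorem* 2.2. If (2.2) fails, rescale $u$ so that $\|u\|<1<\|u^{(j)}\|$. This shows that $K$ is tilted. If (2.2) holds and $d=1$, then Lemma 4.4(b) applies by convexity. This proves (b).

Under (2.1), Lemmas 4.2 and 4.3 give (4.4) for every $s=r\ge1$. Conversely, suppose that (2.1) fails for every $\varepsilon$. By (b) we may assume (2.2). For each $N$, after a permutation of the blocks, there is $u=(u_1,v)$ with
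$$\|u\|=1<\|(-u_1/N,v)\|.$$
By convexity, $K(tu_1,v)$ equals $1$ for $0\le t\le1$ and $0$ for $t\le-1/N$. Thus $w_i=iu_1/N$ satisfies (4.10). □

*Proof of Theorem* 2.3. Write $\|u\|^2=u^TH^{-1}u$.

(a) If $H$ is block diagonal, Lemma 4.4(a) applies. If $\varphi$ is doubling, then $K(u)$ lies between two positive multiples of $\varphi(|u|)$. The weights are then at most a constant multiple of the weights for $\varphi(|u|)$, and Lemma 4.4(a) applies again.

Suppose that neither condition holds. Since $H^{-1}$ is not block diagonal, there are $j$ and $w$ with $w_j=0$ and $(H^{-1}w)_j\ne0$. Moving the $j$-th block slightly in the direction $-(H^{-1}w)_j$ gives a vector $v$ with $v^{(j)}=w$ and $\|v\|<\|w\|$. Define $\theta>1$ by $\theta^3=\|w\|/\|v\|$.

Since $\varphi$ is not doubling, for every $\Lambda>1$ there is $t>0$ with $\varphi(t)>\Lambda\varphi(\theta t)$. Let $u$ be the positive multiple of $v$ with $\|u\|=t/\theta$. Then $\|u^{(j)}\|=\theta^2t$, so $K$ is tilted, with $\eta=\varphi(t)$.

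(b) An invertible linear change of variables within each block leaves $\sigma(K)$ unchanged. So sufficiency follows from Lemmas 4.2 and 4.5.

For necessity, let $t_1,\dots,t_N$ be a staircase for $\psi=\varphi_p$. By (2.4),
$$\psi(|t_i-t_{i'}|)\le\begin{cases}2\psi(t_i),&i'<i,\\2\psi(t_{i'})\le2^{1+i-i'}\psi(t_i),&i'>i.\end{cases}$$
The sum over $i'\ne i$ is thus at most $2i\psi(t_i)$. Choose $e\in\mathbb R^d$ and $v$ with $\|(e,0)\|=1$ and $\|(0,v)\|=p$. If $H$ is block diagonal, or if $p=0$, then $K(te,v)=\psi(|t|)$, and $w_i=t_ie$ satisfies (4.10). By Lemma 4.6, this settles the block diagonal case, and also every case with $\nu(\varphi)=\infty$.

Finally, let $H$ not be block diagonal. If $\varphi$ is not doubling, then $K$ is tilted by (a). If $\varphi$ is doubling, then it is positive and does not decay exponentially. So, given $t_{i-1}>0$, there are arbitrarily large $t$ with $\varphi(t-t_{i-1})\le2\varphi(t)$. Since $\varphi\to0$, every staircase can be extended, and $\nu(\varphi)=\infty$. □

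For the last theorem, write $u^TH^{-1}u=\sum_\Gamma Q_\Gamma(u_\Gamma)$, where $\Gamma$ runs through the components $\Gamma_1,\dots,\Gamma_c$. Choose one *root* index in each component, the root of $\Gamma_1$ being $1$.

LEMMA 4.7. *For each component $\Gamma$ there is a vector $w_\Gamma$, with all blocks nonzero and $Q_\Gamma(w_\Gamma)=1$, such that replacing any nonempty set of non-root blocks by $0$ strictly increases $Q_\Gamma$.*

PROOF. Number the indices of $\Gamma$ as $1,\dots,p$, starting from the root, so that each $j\ge2$ is joined to an earlier index. Let $H_\Gamma$ be the corresponding submatrix. Choose $e\in\mathbb R^d$ such that $H_{ji}e\ne0$ whenever $H_{ji}\ne0$. Put $y=(te,t^2e,\dots,t^pe)$ and $w=H_\Gamma y$.

As $t\downarrow0$, the block $w_j$ has the exact order $t^i$, where $i$ is the least index with $H_{ji}\ne0$. So all blocks are nonzero, and $|y_j|=O(t)|w_j|$ for $j\ge2$. Let $z$ be the part of $w$ carried by a nonempty set of non-root blocks. Then
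$$Q_\Gamma(w-z)-Q_\Gamma(w)=Q_\Gamma(z)-2\langle y,z\rangle=Q_\Gamma(z)+O(t)|z|^2,$$
which is positive for small $t$. It remains to normalize $w$. □

*Proof of Theorem* 2.4. Put $q=k-c$ and $\Theta_n=n^{qr}/(na^d)^{s-r}$.

If $F$ has bounded support, then $P(G_n^c)\le C/(na^d)$ by (4.2). By Lemmas 4.2 and 4.3, $E(T_nf)^s\le Cn^qEf^s$. Using (4.3) on $G_n$ and Hölder's inequality on its complement, we get
$$E(T_nf)^r\le CEf^r+(Cn^qEf^s)^{r/s}\big(C/(na^d)\big)^{1-r/s}\le C(1+\Theta_n^{1/s})(Ef^s)^{r/s}.$$
So (2.5) implies (4.4).

Now suppose that $\Theta_n$ is unbounded. Choose $\kappa\in(0,1]$ strictly smaller than all the increases in Lemma 4.7. Choose $R$ such that $|v_j|\le RQ_\Gamma(v_\Gamma)^{1/2}$ for all $v$, all $\Gamma$ and all $j\in\Gamma$. For small $\tau>0$, define $u$ by
$$u_{\Gamma_1}=\theta w_{\Gamma_1},\qquad u_\Gamma=\tau w_\Gamma\quad(\Gamma\ne\Gamma_1),\qquad\theta^2=1-(c-1+\kappa)\tau^2\ge\tau^2.$$
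Then $u^TH^{-1}u=1-\kappa\tau^2<1$. Replacing any nonempty set of non-root blocks of $u$ by $0$ makes this form greater than $1$.

We again build $F$ in stages, now inside a bounded set. Fix pairwise disjoint open balls $O_{l,j}$, $l\ge1$, $1\le j\le k$, inside the unit ball. The leftover mass is placed outside the unit ball. The clusters of stage $l$ and type $j$ will lie in the ball concentric with $O_{l,j}$ and of half its radius.

Put $\varepsilon=2^{-l-3}/k$. A cluster of type $j$ is a translate of the pair $\{0,au_j\}$. The site $0$ is marked. The test site $au_j$ has mass $1/n$ if $j$ is a root, and mass $\varepsilon$ otherwise. We use:

- one cluster of each non-root type;
- $\lceil\gamma a^{-d}\rceil$ clusters of type $1$, with translation vectors at least $3Ra$ apart;
- $\lceil\varepsilon n\rceil$ clusters of each other root type, with translation vectors at least $(k+2)R\tau a$ apart.

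These clusters fit if $\gamma>0$ is small, depending on $l$ but not on $n$, if $n$ is large, and if $\tau$ is then chosen small enough. By (i), for large $n$ the stage has mass at most $4k\varepsilon$, and $Ra$ is less than half the radius of each $O_{l,j}$.

Let each $x_j$ be the test site of a cluster $C_j$ of type $j$ and stage $l$. Apply (4.9) to the marked sites of the $C_j$, with $B_0=\{x_j:j\text{ is a root}\}$. We claim that on $\mathcal E$ the only tuple in the window is $\beta^*$.

Let $v=(\boldsymbol x-\boldsymbol X_\beta)/a$ satisfy $v^TH^{-1}v\le1$. Since $|v_j|\le R$, each $X_{\beta_j}$ lies in $O_{l,j}$, and $X_{\beta_1}$ lies in $C_1$. So $v_1=u_1$, and $v_j\in\{u_j,0\}$ for all non-roots $j$. By Lemma 4.7, $Q_{\Gamma_1}(v_{\Gamma_1})\ge\theta^2$. This leaves at most $k\tau^2$ for the other components.

For their roots we therefore have $|v_j|\le kR\tau$. This forces $X_{\beta_j}\in C_j$, and so $v_j=u_j$. By the choice of $u$, no non-root block of $v$ can then be $0$. Hence $v=u$, which proves the claim.

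We have shown that the quadratic form is strictly less than $1$ for the marked tuple of sites, and strictly greater than $1$ for every other tuple of sites in $\prod_jO_{l,j}$ that can be occupied on $\mathcal E$. At each stage these are finitely many strict inequalities. So the claim persists when every site is replaced by a sufficiently small ball with uniformly spread mass, and then $F$ has a density.

Let $A_l$ be the product over $j$ of the unions of the marked sites of type $j$ and stage $l$. Then
$$\pi_l:=F^k(A_l)\ge\gamma\varepsilon^{c-1}n^{-q}/(na^d).$$
The corresponding product of test sites has measure $\pi_l(\varepsilon n)^q$. Take $Y_i=X_i$ and
$$h=\sum_l(2^{-l}/\pi_l)^{1/s}1_{A_l},$$
so that $Eh^s=1$. For $n=n_l$, the claim and (4.9) give
$$Em_n(\boldsymbol X)^r\ge\omega\,\pi_l(\varepsilon n)^q(2^{-l}/\pi_l)^{r/s}\ge b_l\Theta_n^{1/s},$$
where $b_l>0$ does not depend on $n$. Since $\Theta_n$ is unbounded, we can choose $n_l$ so that the right side exceeds $l$. As $E|m(\boldsymbol X)|^r\le1$, (1.2) fails. □
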